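# CAMlet: Automatic and Nearly Ideal Fitting of Additive Models in Almost Linear Time, for Every Design of Fixed Dimension

Claude

*Autonomous unpublished manuscript*

Wavelet shrinkage has nearly the risk of an oracle, needs no tuning, and runs in linear time. We show that these three properties extend together to additive models with a fixed number of covariates and an arbitrary design, if a factor $N^\epsilon$ is allowed in risk and in time. For any fixed $\epsilon>0$, a randomized estimator uses $O(N^{1+\epsilon})$ operations on real numbers. With high probability, its squared error at the design points is within a factor $O(N^\epsilon)$ of the ideal risk over models with at most $N^{1-\epsilon}$ wavelets and polynomially bounded coefficients. The errors are independent and sub-exponential, with average variance comparable to their squared scale; their law and scale are unknown. Generalized additive models are covered when the slope of the inverse link is bounded above and below.

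The result holds for every regression matrix with boundedly many nonzero entries per row. For that class we know of no almost linear time algorithm even for ordinary least squares. The main step is a fast construction of a dictionary that removes concurvity. The estimator returns fitted values rather than components, and its constants are too large for practical use.

**Key Words:** (Generalized) additive models; Almost linear time; Concurvity; Ideal spatial adaptation; Oracle inequality; Sparse regression; Wavelet.

## 1 Introduction

Consider $N$ responses observed with $Q$ covariates. A generalized additive model (Hastie and Tibshirani, 1986) states that

$$Y_n=h(f_n)+\xi_n,\qquad f_n=\sum_{q=1}^Q f^{(q)}(x_{nq}),\tag{1}$$

where $h$ is a known inverse link and the errors are centered. The additive model is the case $h(u)=u$. We treat the design as fixed and estimate $f=(f_1,\dots,f_N)$ under the loss $\|\hat f-f\|^2$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_0$ counts nonzero entries, and a prime denotes transposition.

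For $Q=1$, the Waveshrink estimator of Donoho and Johnstone (1994) is fast, automatic, and nearly as accurate as an oracle that knows which wavelets to keep. Stone (1985) showed that additive models have univariate rates of convergence, so one may hope for the same three properties when $Q>1$. Sardy and Tseng (2004) proposed AMlet and GAMlet for that purpose. They proved convergence of their algorithms for given smoothing parameters, but bounded neither the risk nor the number of iterations.

The obstacle is *concurvity* (Buja, Hastie, and Tibshirani, 1989): large functions of different covariates can nearly cancel on the design. The literature offers three responses.

- Penalized subset selection has nearly ideal risk on every design (Foster and George, 1994), but it searches exponentially many models. The stepwise search of Friedman and Silverman (1989) has no such guarantee. For general matrices, fast rates are computationally hard to attain with a sparse output (Zhang, Wainwright, and Jordan, 2014).

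- Convex penalties are tractable. They give rates over fixed smoothness classes (Haris, Simon, and Shojaie, 2018; Sadhanala and Tibshirani, 2019). Their sparsity oracle inequalities, however, rest on restricted eigenvalue conditions (Bickel, Ritov, and Tsybakov, 2009), which concurvity violates.

- The dictionary can be adapted to the design. This is the closest earlier work. Kelner, Koehler, Meka, and Rohatgi (2021, 2023) treat Gaussian designs with low treewidth or few outlying eigenvalues. Chandrasekaran, Meka, and Stavropoulos (2025) treat arbitrary designs with a random support.

Almost linear time raises a further difficulty, present even when the right model is known. Backfitting slows down under concurvity, and sketching only reduces least squares to a linear system in the parameters (Clarkson and Woodruff, 2013). Laplacian systems can be solved in nearly linear time (Spielman and Teng, 2004). Slightly richer structures are already as hard as general systems (Kyng and Zhang, 2017), and the general sparse solver of Peng and Vempala (2021) takes more than quadratic time.

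We propose *CAMlet*, for concurvity-adapted AMlet, which neither searches over models nor solves the normal equations. For fixed $Q$ and $\epsilon$, it runs in time $O(N^{1+\epsilon})$ and satisfies an oracle inequality with factor $N^\epsilon$ on every design, without knowing the noise level. The conditions on the link, the errors and the competing models are those summarized in the abstract and stated in Theorem 2.

Section 2 reviews AMlet and shows how concurvity defeats it. Section 3 presents the adapted dictionary and the estimator. Section 4 selects the smoothing parameter and gives the main result. Section 5 discusses its limits. The longer proofs are in the Appendix.

## 2 Review of AMlet

Let $N$ be a power of two, and let $\Phi$ be the orthonormal matrix of a periodized wavelet transform with filters of length $\ell$. For $h(u)=u$ and Gaussian errors of variance $\sigma^2$, soft thresholding at $\sigma\sqrt{2\log N}$ satisfies

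$$\mathrm E\|\hat f-f\|^2\le(2\log N+1)\min_\alpha\{\|\Phi\alpha-f\|^2+\sigma^2(\|\alpha\|_0+1)\}\tag{2}$$

(Donoho and Johnstone, 1994).

Let $P_q$ be a permutation matrix that sorts the $q$th covariate, and put $\bar\Phi=[P_1'\Phi,\dots,P_Q'\Phi]$. AMlet minimizes $\frac12\|Y-\bar\Phi\alpha\|^2$ plus $\lambda$ times the $\ell_1$ norm of the detail coefficients. It does not inherit (2).

**Proposition 1:** Take $Q=2$, $N$ a power of four, Haar wavelets with only the constant unpenalized, $h(u)=u$, standard Gaussian errors and $\lambda=\sqrt{2\log N}$. There are a design and a signal $f=\bar\Phi\alpha$ with $\|\alpha\|_0=2$ for which the loss of AMlet is at least $\sqrt N/(2\log N)$ with probability tending to one.

*Proof:* Let the first order be the identity. Obtain the second by exchanging $n$ and $n+N/2$ for each multiple $n\le N/2$ of $\sqrt N$. The two coarsest wavelets then differ by a multiple of a vector $u$ that equals $\pm1$ at the multiples of $\sqrt N$ and vanishes elsewhere. Take $f=u/\lambda$.

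In either order, a wavelet with support size $w$ has inner product with $u$ at most $\max(1,w/\sqrt N)/\sqrt w\le1$ in absolute value. By a union bound, all detail coefficients of $Y$ are smaller than $\lambda$ in absolute value with probability $1-O(1/\lambda)$. AMlet then returns a constant. Since $f$ is centered, the loss is at least $\|f\|^2$. □

Dalalyan, Hebiri, and Lederer (2017) give a related example for the lasso.

We use only one property of wavelets. Call a matrix *$L$-sparse* if each row has at most $L$ nonzero entries, all in $[-1,1]$.

Given $\epsilon_0>0$, retain every $\lceil\epsilon_0\log_2N\rceil$-th resolution level, starting from the finest, whose scaling vectors are the coordinate vectors. Let $X$ collect the permuted scaling vectors of these levels for all covariates. A row meets at most $\ell$ of them per level and covariate. Hence $X$ is $L$-sparse with $L\le Q\ell(1/\epsilon_0+1)$, and it is computed in time $O(N\log N)$.

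A basis vector of level $j$ is a combination of at most $\ell2^{i-j}$ scaling vectors of any level $i>j$. Expanding each one at the next finer retained level gives

$$\bar\Phi\alpha=X\beta,\qquad\|\beta\|_0\le2\ell N^{\epsilon_0}\|\alpha\|_0,\qquad\|\beta\|=\|\alpha\|.\tag{3}$$

## 3 CAMlet

From now on, $X$ is any $L$-sparse matrix with $N$ rows, given by its nonzero entries. We count arithmetic operations, comparisons, square roots, roundings and random draws at unit cost. The same goes for evaluations of $h$, its inverse and its primitive.

### 3.1 A dictionary without concurvity

Concurvity means that $\|X\beta\|$ can be much smaller than $\|\beta\|$. The following theorem replaces $X$ by a dictionary in which every sparse signal has a representation that is both sparse and small.

**Theorem 1:** Fix $L$, $\epsilon\in(0,1)$ and $c>0$, and let $N$ be large enough. Given an $L$-sparse $X$, a randomized algorithm computes in $O(N^{1+\epsilon})$ operations a matrix $Z$ with $N$ rows, at most $N^\epsilon$ nonzero entries per row, and $\|Z\|\le1$. With probability at least $1-N^{-3}$, for every $\beta$ there is a $\theta$ such that

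$$\|\theta\|_0\le N^\epsilon\|\beta\|_0,\qquad\|\theta\|\le N^\epsilon\big(\|X\beta\|+N^{-c}\|\beta\|\big),\qquad\|X\beta-Z\theta\|\le N^{-c}\|\beta\|.$$

*Proof:* See Appendix A.

The columns of $Z$ need not lie in the span of $X$. The construction divides the observations into groups on which random walks between overlapping columns mix rapidly within clusters. On such a group, every near cancellation is essentially a sum of cancellations among fewer terms, apart from a few directions per cluster. Those directions are computed and added to the dictionary.

Several ingredients are adapted from earlier work. Local clustering by random walks is due to Spielman and Teng (2004), and the link between slow mixing and small non-expanding sets to Arora, Barak, and Steurer (2015). Lemma 3 is a form of expander pruning (Saranurak and Wang, 2019). Lemma 5 builds a stable splitting in the sense of Xu (1992), using inclusion and exclusion as in Hoeffding (1948).

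### 3.2 Definition

Assume that, for some $a>0$,

$$h(0)=0,\qquad a\le \frac{dh}{du}\le1.\tag{4}$$

Any inverse link whose slope lies between two positive constants takes this form after shifting and rescaling $Y$. Define the deviance

$$\mathcal L(u)=\sum_{n=1}^N\int_{h^{-1}(Y_n)}^{u_n}\{h(x)-Y_n\}\,dx.$$

For the additive model it equals $\frac12\|Y-u\|^2$. Fix $\epsilon\in(0,1)$ and $c>0$, and put

$$G=N^{\epsilon/6},\qquad\eta=N^{-c-3},\qquad\Delta=\eta\|Y\|/\sqrt N.$$

If $Y=0$ we return the fit zero. The smoothing parameter is an integer $K\le N$.

**CAMlet algorithm:**

1. Start with $u=0$.
2. Append the column $u/\|u\|$, or zero if $u=0$, to $X$. Compute its dictionary $Z$ by Theorem 1, with parameters $L+1$, $\epsilon/6$, $c+3$ and fresh random numbers.
3. Keep the $K$ entries of $Z'\{Y-h(u)\}$ that are largest in absolute value, and set the others to zero. Round toward zero to multiples of $\Delta$, and call the result $w$.
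4. Replace $u$ by $u+Zw$. Return to step 2 until $\lceil G^3\rceil$ updates have been made.

Call the output $\hat f_K$. Appending the current fit as a new column is an idea of Kelner et al. (2023).

The next result involves no model for $Y$. It says that CAMlet fits as well as the best sparse model and has a short description.

**Proposition 2:** Assume (4) and let $N$ be large enough. If all calls to Theorem 1 succeed, then every $\beta$ with $G(\|\beta\|_0+1)\le K$ satisfies

$$\mathcal L(\hat f_K)\le\mathcal L(X\beta)+2N\eta(\|\beta\|+\|Y\|)^2.$$

For any fixed random numbers, $\hat f_K/\Delta$ takes at most $\exp(CG^3K\log N)$ values as $Y$ varies, where $C$ depends only on $a$ and $c$.

*Proof:* See Appendix B.

## 4 Automatic selection of the smoothing parameter

Among the powers of two $K\le N/G^4$, choose one that minimizes

$$\mathcal L(\hat f_K)\,(1+G^4K/N),\tag{5}$$

and call the resulting fit $\hat f$. As in Baraud, Giraud, and Huet (2009), a multiplicative penalty makes the noise level unnecessary.

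Assume that the errors are independent and centered and that, for some unknown $\sigma>0$,

$$\mathrm E\exp(|\xi_n|/\sigma)\le2\ \text{ for all }n,\qquad\sum_n\mathrm E\xi_n^2\ge aN\sigma^2.\tag{6}$$

**Theorem 2:** Fix $L$, $a>0$, $c>0$ and $\epsilon\in(0,1)$. There is a constant $C$, depending only on these, with the following property. Let $X$ be any $L$-sparse matrix, let $f\in\mathbb R^N$, and let $Y=h(f)+\xi$ satisfy (4) and (6). Then $\hat f$ is computed in at most $CN^{1+\epsilon}$ operations, and with probability at least $1-C/N$,

$$\|\hat f-f\|^2\le C\min_{\|\beta\|_0\le N^{1-\epsilon}}\Big\{\|X\beta-f\|^2+N^\epsilon\sigma^2(\|\beta\|_0+1)+N^{-c}\|\beta\|^2\Big\}.\tag{7}$$

*Proof:* See Appendix B.

Since $c$ is arbitrary, the last term is negligible for coefficients bounded by $\sigma$ times a given power of $N$.

Applying Theorem 2 with $\epsilon/2$ to the matrix (3) with $\epsilon_0=\epsilon/4$ gives the analogue of (2).

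**Corollary 1:** Fix $Q$, $\ell$, $a$, $c$ and $\epsilon$, and assume (4) and (6). For every design, CAMlet takes $O(N^{1+\epsilon})$ operations and satisfies (7), with $\bar\Phi$ in place of $X$, with probability $1-O(1/N)$. The constants do not depend on the design.

We note three special cases.

*Univariate rates.* Suppose $f=\bar\Phi\alpha$, where the $m$th largest coefficient of each component is $O(\sqrt N\,m^{-s-1/2})$ for some $s>0$. Keep the $\lceil N^{1/(2s+1)}\rceil$ largest coefficients of each component. For fixed $\sigma$, $c\ge1$ and $\epsilon<2s/(2s+1)$, Corollary 1 gives

$$N^{-1}\|\hat f-f\|^2=O\big(N^{-2s/(2s+1)+\epsilon}\big).$$

Up to $\epsilon$, this is the minimax exponent for one covariate and Gaussian errors (Donoho, Johnstone, Kerkyacharian, and Picard, 1995). The estimator does not use $s$.

*Generalized additive models.* Consider logistic or log-linear Poisson regression with a known bound $|f_n|\le B$. Continuing the inverse link linearly outside $[-B,B]$ and normalizing gives (4) and (6), with $a$ depending on $B$. Poisson regression with the identity link, which motivated GAMlet, is covered when the means are bounded and their average is bounded away from zero.

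*Least squares.* Suppose $f=X\beta$, where $X$ has $p\le N^{1-\epsilon}$ columns and $\|\beta\|^2\le N^c\sigma^2$. Then the loss is $O(N^\epsilon\sigma^2p)$. Thus the usual error bound for least squares is attained, up to $N^\epsilon$, in almost linear time and however ill-conditioned $X$ may be.

## 5 Conclusion

In fixed dimension, concurvity costs at most a factor $N^\epsilon$ in either the risk or the running time of automatic wavelet fitting.

Several limits remain. We do not obtain the logarithmic factor of (2). The constants grow extremely fast with $Q$ and $1/\epsilon$, and rounding errors are not analyzed. The guarantee concerns the sum of the components at the design points; under arbitrary concurvity the components themselves are not identifiable. Finally, CAMlet differs from AMlet, so the convergence of AMlet with an updated noise estimate, left open by Sardy and Tseng (2004), is not addressed here.

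## A Proof of Theorem 1

Throughout, $N$ is large in terms of the fixed parameters, and $\omega=N^{-c-1}$. For a function $v$ on rows, $\|v\|_S^2=\sum_{i\in S}|v(i)|^2$. A space of functions keeps its name when restricted to fewer rows.

### A.1 Reduction to one scale

A *system* consists of a set $\Omega$ of at most $N$ rows, $L$ partitions of $\Omega$ into cells, and spaces $U_1,\dots,U_L$ of functions $\Omega\to\mathbb R^{L+1}$. The space $U_q$ is spanned by one given function, possibly zero, on each cell of partition $q$. Put $V=\sum_qU_q$. We require that whenever $v=\sum_qu_q$ with $u_q\in U_q$,

$$|u_q(j)|\le2\omega^{-1}|v(i)|\quad\text{for }i,j\text{ in the same cell of partition }q.\tag{8}$$

**Lemma 1:** Fix $\gamma\in(0,1)$, and suppose each partition has at most $p$ cells. In $O(N^{1+\gamma})$ operations, with probability at least $1-N^{-5}$, one can compute a set $\tilde\Omega\subset\Omega$ with $|\tilde\Omega|\ge N^{-\gamma}|\Omega|$ and a family of functions $z_k\in V$ on $\tilde\Omega$, called atoms, with the following properties.

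(i) The atoms have norm at most one, and at most $N^\gamma$ of them are nonzero at any row.

(ii) Suppose $g:\Omega\to\mathbb R^{L+1}$ vanishes outside $M$ rows and agrees with an element of $V$ outside a set $S$, where $|S|\le M$. Then, on $\tilde\Omega$,

$$g=\sum_k\theta_kz_k+\tilde g+e,$$

where $\|\theta\|_0\le N^\gamma Mp/|\Omega|$, the function $\tilde g$ vanishes outside $N^\gamma|S|$ rows, and $e\in V$. Moreover $\|\theta\|+\|\tilde g\|=O(\|g\|)$ and $\|e\|\le\omega\|g\|$.

*Proof of Theorem 1 from Lemma 1:* Place the nonzero entries of row $i$ of $X$ in slots $x_{i1},\dots,x_{iL}$, padding with zeros. Partition $q$ groups the rows according to the column that occupies slot $q$; padded rows form one more cell. On each cell take the function $i\mapsto(x_{iq},\omega e_q)$, where $e_q$ is the $q$th coordinate vector of $\mathbb R^L$. Then (8) holds.

Let $k=\|\beta\|_0\ge1$. Give each cell the coefficient of its column, and the padded cells coefficient zero. This defines a function $g_0$ that uses at most $Lk$ cells, has first coordinate $X\beta$, and satisfies

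$$\|g_0\|\le\|X\beta\|+\omega\sqrt N\|\beta\|\le2\sqrt{LN}\|\beta\|.$$

Fix a large integer $R$ and put $\gamma=R^{-2}$. Let $\Omega$ be the set of rows not yet treated, and let $d_j=|\Omega|^{1-j/R}$ for $0\le j\le R$. Define a system with space $V^j$ by retaining the cells that have at least $d_j$ rows in $\Omega$. In each partition, merge the other cells into one cell carrying the zero function.

Then $V^{j-1}\subset V^j$, and each partition has at most $2|\Omega|/d_j$ cells. Also, $g_0$ agrees with an element of $V^j$ outside a set $S_j$ of at most $Lkd_j$ rows, and $S_R=\emptyset$.

Apply Lemma 1 to $V^1,\dots,V^R$ in turn, each time on the rows retained by the previous application. This computation does not involve $\beta$. At stage $j$, apply (ii) to $g_{j-1}$ and set $g_j=\tilde g$. This is legitimate with $S=S_j$ and $M=N^\gamma Lkd_{j-1}$, because $g_{j-1}-g_0\in V^j$.

Each stage uses $O(kN^{(R+2)\gamma+1/R})$ atoms, and $g_R=0$. So, on a fraction at least $N^{-1/R}$ of $\Omega$, the function $g_0$ is a combination of $O(kN^{3/R})$ atoms. The coefficients have norm $O(\|g_0\|)$, and the error has norm $O(\omega\|g_0\|)$.

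Remove these rows from $\Omega$ and repeat. All rows are treated after $O(N^{1/R}\log N)$ repetitions. Take as columns the first coordinates of all atoms, restricted to their own group of rows and extended by zero.

Each column has norm at most one, and each row has at most $RN^\gamma$ nonzero entries. By Cauchy–Schwarz, this matrix has norm at most $(RN^\gamma)^{1/2}$. Dividing by that number gives $Z$, and all claims follow when $R\ge10/\epsilon$. If the computation exceeds its bounds on time or sparsity, we stop it and return $Z=0$. □

### A.2 Finding rows on which walks mix

The rest of Appendix A proves Lemma 1. Put $\delta_L=\gamma/1000$. For $j=L,L-1,\dots,2$, define

$$m_j=\lceil20\cdot2^L/(\gamma\delta_j)\rceil,\qquad l_j=\lceil3m_j/\delta_j\rceil,$$

and then choose $\delta_{j-1}>0$ sufficiently small in terms of $L$, $\delta_j$ and $l_j$. The required smallness appears in Lemmas 3 and 4. None of these numbers depends on $N$.

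The letters $A,B,T$ denote nonempty subsets of $\{1,\dots,L\}$. Two of them are *incomparable* if neither contains the other.

Given $\Omega^*\subset\Omega$, join two of its rows if they share a cell of some partition $q\in A$. The connected components are the *$A$-cells*. They are computed in linear time, and $A$-cells refine $T$-cells when $A\subset T$. Let $M_A$ be the matrix that averages over $A$-cells. Given also $\Omega^0\subset\Omega^*$, let $I_0$ be multiplication by its indicator, and put

$$\Gamma_{AB}=M_AI_0M_B.$$

**Lemma 2:** In $O(N^{1+3\delta_L})$ operations, with probability at least $1-N^{-6}$, one can find $\Omega^0\subset\Omega^*\subset\Omega$ such that $|\Omega^*|\ge N^{-\gamma/4}|\Omega|$, $|\Omega^0|\ge|\Omega^*|/2$, and

$$(\Gamma_{AB}'\Gamma_{AB})^{2l_j}\le N^{5\delta_j}M_{A\cup B}\quad\text{entrywise}\tag{9}$$

for all incomparable $A,B$, where $j=|A\cup B|$.

*Proof:* Start with $\Omega^0=\Omega^*=\Omega$. For a given pair $A,B$, drop the index $j$, and let $d$ be the largest size of an $(A\cup B)$-cell.

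Form the bipartite multigraph whose vertices are the $A$-cells and the $B$-cells and whose edges are the rows of $\Omega^0$. The *volume* of a vertex set is the sum of the sizes of its cells, counted in $\Omega^*$. A nonempty vertex set is a *$\kappa$-core* if each of its cells $C$ has at least $\kappa|C|$ edges within the set.

To *prune* a set, repeatedly delete cells that violate this inequality. Pruning takes time proportional to the volume and loses at most $\kappa$ times the volume in edges. It keeps every $\kappa$-core contained in the set.

Put $\kappa_0=N^{-\delta/m}$ and $\kappa_1=N^{-4/m}$. Call a vertex set *small* if its volume is at most $dN^{-4\delta}$. We first remove all small $\kappa_0$-cores by repeating the following trial.

1. Choose a power of two $s$, with $1\le s\le dN^{-4\delta}$, with probability $1/(2s)$. With the remaining probability, do nothing.
2. Choose a uniform row $i\in\Omega^*$. From its $B$-cell run $\lceil sN^{2\delta}\rceil$ independent walks of $m$ steps. A step chooses a uniform row of the current cell and moves to that row's other cell.
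3. Collect the cells $C$ visited at least $|C|$ times, and prune them with $\kappa=\kappa_1$. Record the edges of the resulting core, and delete all rows of its cells from $\Omega^0$.

A trial costs $O(sN^{2\delta})$, and its core has volume at most $dN^{-\delta}$.

*Progress of a trial.* Suppose $i$ is an edge of a small $\kappa_0$-core $\mathcal K$ of volume $v$. Consider the simple random walk $C_0,\dots,C_m$ within $\mathcal K$, started from the $B$-cell of $i$. Let $p_t(C)=\mathrm P(C_t=C)/\deg_{\mathcal K}(C)\le1$.

For each $t$, the event $p_t(C_t)<1/(4mv)$ has probability at most $1/(4m)$. With probability at least $1/2$ it never occurs. In that case some $t<m$ satisfies $p_{t+1}(C_{t+1})\ge N^{-2/m}p_t(C_t)$.

By pigeonholing, there are a time $t$ and a number $u\in[1/(8mv),1]$ for which this inequality and $u\le p_t(C_t)<2u$ hold together with probability at least $c_1/\log N$. Here and below, $c_1,c_2,\dots$ are positive constants. Each edge involved is traversed at that step with probability below $2u$. Hence the vertex set

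$$\mathcal S=\{p_t\ge u\}\cup\{p_{t+1}\ge uN^{-2/m}\}$$

contains at least $c_1/(2u\log N)$ edges of $\mathcal K$. Its volume is at most $2N^{2/m}/(u\kappa_0)\le2N^{3/m}/u$. Pruning with $\kappa_1$ therefore keeps at least half of these edges.

Let $s$ be the largest power of two not exceeding $\min(1/u,v)$, so that $s\ge1/(16mu)$. A walk of the trial visits a given $C\in\mathcal S$ with probability at least

$$\kappa_0^{m+1}uN^{-2/m}|C|\ge N^{-3\delta/2}u|C|.$$

By Chernoff's bound, a trial using $i$ and $s$ collects all of $\mathcal S$ with probability at least $1/2$. It then deletes at least $c_2s/\log N$ edges of $\mathcal K$.

Let $\mathcal U$ be the set of edges that belong to small $\kappa_0$-cores. It never grows. Averaging over $i$ and $s$, a trial reduces its size in conditional expectation by at least $c_3|\mathcal U|/(N\log N)$. After $\lceil N\log^3N\rceil$ trials it is therefore empty, except with probability smaller than any power of $N$. With the same qualification, Chernoff's bound shows that the trials cost $O(N^{1+3\delta})$. We run them for every ordered incomparable pair.

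*Restarting.* Suppose fewer than half the rows of $\Omega^*$ remain. Then some pair has deleted at least $4^{-L}|\Omega^*|/2$ rows. A recorded core has at least $\kappa_1/2$ times its volume in edges, so this pair has recorded at least $N^{-5/m}|\Omega^*|$ edges. Restart with these edges as both $\Omega^*$ and $\Omega^0$.

Edges recorded in different trials share no $A$-cell and no $B$-cell. So the largest $(A\cup B)$-cell shrinks by a factor at least $N^\delta$, and no cell of any kind grows. Each union $A\cup B$ thus causes at most $1/\delta$ restarts. By the choice of $m_j$, the final set satisfies $|\Omega^*|\ge N^{-\gamma/4}|\Omega|$.

*Mixing.* At the end no small $\kappa_0$-core remains. By pruning, every small set has at most $\kappa_0$ times its volume in edges.

Let $\nu\ge0$ be constant on $B$-cells, with sum at most one. Put $\Gamma=\Gamma_{AB}$ and $\tilde\nu=\Gamma\nu$. The $B$-cells where $\nu>u$ and the $A$-cells where $\tilde\nu>u$ form a set of volume at most $2/u$. Its edges are the rows of $\Omega^0$ where $\min(\nu,\tilde\nu)>u$, and there are at most $1/u$ of them. The set is small when $u\ge u_0=2N^{4\delta}/d$. Integrating against $2u\,du$ gives

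$$\sum_{\Omega^0}\min(\nu,\tilde\nu)^2\le2u_0+2\kappa_0\|\nu\|^2.$$

Since $\|\tilde\nu\|^2=\sum_{\Omega^0}\nu\tilde\nu$, Cauchy–Schwarz yields

$$\|\tilde\nu\|^4\le4\|\nu\|^2(u_0+\kappa_0\|\nu\|^2).$$

Thus the contraction $\Gamma'\Gamma$ multiplies $\|\nu\|^2$ by at most $(8\kappa_0)^{1/2}$, as long as $\|\nu\|^2\ge u_0/\kappa_0$. We have $u_0/\kappa_0\le N^{5\delta}/d$ and $(8\kappa_0)^{l/2}\le1/N$.

Starting from the columns of $M_B$, we find that each column of $(\Gamma'\Gamma)^l$ has squared norm at most $N^{5\delta}/d$. This matrix is symmetric and block diagonal over $(A\cup B)$-cells, so (9) follows. □

From here on, $\Omega^*$, $\Omega^0$ and the cells are fixed, and $n=|\Omega^*|$.

### A.3 Enlarging an exceptional set

Put $\vartheta_j=N^{-18\delta_j}$. A set $\bar S$ *absorbs* a cell $C$ if $C\cap\Omega^0\subset\bar S$. The next lemma is used only in the analysis.

**Lemma 3:** Every $S\subset\Omega^0$ lies in a set $\bar S\subset\Omega^0$ with $|\bar S|\le N^{20\delta_L}|S|$ such that, for all $A$, each $A$-cell $C$ is either absorbed or satisfies $|C\cap\bar S|\le\vartheta_{|A|}|C|$.

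*Proof:* Start with $\bar S=S$. While some cell violates the conclusion, select one with $|A|$ as large as possible and add its rows in $\Omega^0$ to $\bar S$. Let $b_A$ be the total size of the selected $A$-cells.

When an $A$-cell $C$ is selected, more than $\vartheta_{|A|}|C|$ of its rows already lie in $\bar S$. Each of them comes from $S$ or from a $B$-cell selected earlier. We cannot have $B\supseteq A$, since $C$ would then be absorbed. For each $B\subsetneq A$, the total contribution is at most $b_B$.

Now let $B$ be incomparable with $A$, put $j=|A\cup B|$, and fix an $(A\cup B)$-cell $F$ containing a selected $A$-cell. Let $\mathcal A$ be the union of the selected $A$-cells in $F$. Let $\mathcal B$ be the union of the $B$-cells in $F$ selected before the last of them.

At that last selection, $F$ was not absorbed and had priority. Hence $|F\cap\bar S|\le\vartheta_j|F|$ at that time, and

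$$|\mathcal B|\le\vartheta_j|F|/\vartheta_{|B|}\le N^{-17\delta_j}|F|.$$

Jensen's inequality for the spectral measure of $\Gamma_{AB}'\Gamma_{AB}$, together with (9), gives

$$\|\Gamma_{AB}1_{\mathcal B}\|^2\le|\mathcal B|\big(N^{5\delta_j}|\mathcal B|/|F|\big)^{1/(2l_j)}\le\lambda_j^2|\mathcal B|,\qquad\lambda_j=N^{-\delta_j/l_j}.$$

Therefore $|\mathcal A\cap\mathcal B\cap\Omega^0|\le\lambda_j\sqrt{|\mathcal A||\mathcal B|}$. Summing over $F$,

$$\vartheta_{|A|}b_A\le|S|+\sum_{B\subsetneq A}b_B+\sum_{B\text{ incomparable with }A}\lambda_{|A\cup B|}\sqrt{b_Ab_B}.\tag{10}$$

Put $w_0=1$ and $w_j=2^{-L-1}\vartheta_jw_{j-1}$. For $\delta_{j-1}$ small enough, $\lambda_j\le w_{j-1}$. Apply (10) to a set $A$ attaining $b^*=\max_Aw_{|A|}b_A$.

The left side equals $2^{L+1}b^*/w_{|A|-1}$. The two sums have at most $2^L$ terms in all, each at most $b^*/w_{|A|-1}$. Hence $b^*\le|S|$, and $|\bar S|\le(1+2^L/w_L)|S|\le N^{20\delta_L}|S|$. □

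### A.4 A stable splitting

Put $V_A=\sum_{q\in A}U_q$. An *$A$-space* on a subset of $\Omega^0$ is a subspace of $V_A$ that is the direct sum of its restrictions to the $A$-cells. Its *rank* is the largest dimension of these restrictions.

An operator $H$ on functions on a subset of $\Omega^0$ is *$A$-flat with constant $\Lambda$* if $\|H\|\le1$ and its $(L+1)\times(L+1)$ blocks satisfy $\|H(i,j)\|\le\Lambda M_A(i,j)$.

Let $E$ be an $A$-space of rank at most $N^{16\delta}$, where $\delta=\delta_{|A|}$, and let $P$ be its orthogonal projector. To *trim* $E$, delete from every $A$-cell $C$ the rows with $\operatorname{tr}P(i,i)>N^{17\delta}/|C|$. This deletes at most $nN^{-\delta_1}$ rows. On the remaining rows, the compression of $P$ is $A$-flat with constant $N^{17\delta}$, and

$$|v(i)|^2\le N^{17\delta}\|v\|_C^2/|C|\qquad(v\in E,\ i\in C).\tag{11}$$

The norm on the right is taken before the deletion.

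**Lemma 4:** Let $k$ and $\tau>0$ depend only on $L$. For $i\le k$, let $H_i$ be $B_i$-flat with constant $N^{17\delta_{|B_i|}}$, where each $B_i$ is a proper subset of $T=\bigcup_iB_i$. Then $H_1\cdots H_k$ is within $\tau$, in operator norm, of a $T$-flat operator with constant $N^{7\delta_{|T|}}$.

*Proof:* Consider first the product $W$ of an $A$-flat and a $B$-flat operator. Let $\Lambda\ge1$ be the product of their constants. If $A$ and $B$ are comparable, then $M_AM_B=M_{A\cup B}$, so $W$ is $(A\cup B)$-flat with constant $\Lambda$.

Otherwise put $j=|A\cup B|$. The block norms of $W$ are bounded by the entries of $\Lambda\Gamma_{AB}$. Let $\varphi(x)=1-(1-x^{2l_j})^r$, with $r$ so large that $\sqrt x\{1-\varphi(x)\}\le\tau/k$ on $[0,1]$. Then $W\varphi(W'W)$ is a contraction within $\tau/k$ of $W$.

Every monomial of $\varphi$ is divisible by $x^{2l_j}$. By (9), $W\varphi(W'W)$ is therefore $(A\cup B)$-flat with constant $2^r\Lambda^{1+4l_jr}N^{5\delta_j}$. If $\Lambda\le N^{17k\delta_{j-1}}$, this is at most $N^{6\delta_j}$ for $\delta_{j-1}$ small enough. The choice is not circular, because $r$ depends only on $L$ and $l_j$.

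By induction, the product of the first $i$ factors is within $i\tau/k$ of an $A$-flat operator with constant $N^{17i\delta_{|A|}}$, where $A=B_1\cup\dots\cup B_i$. The union first equals $T$ at an incomparable step, which gives the constant $N^{6\delta_{|T|}}$. The later factors multiply it by at most $N^{17k\delta_{|T|-1}}\le N^{\delta_{|T|}}$. □

**Lemma 5:** There is a constant $D$, depending only on $L$, with the following property. Given $T$ and $\Omega_{\rm in}\subset\Omega^0$, one can compute $\Omega_{\rm out}\subset\Omega_{\rm in}$ and, for each $B\subseteq T$, a $B$-space $E_B$ of rank at most $N^{15\delta_{|B|}}$, such that every $v\in V_T$ can be written on $\Omega_{\rm out}$ as

$$v=\sum_{B\subseteq T}f_B,\qquad f_B\in E_B,\qquad\sum_B\|f_B\|_{\Omega_{\rm out}}\le D\|v\|_{\Omega_{\rm in}}.$$

Rows are deleted only by $(\log N)^{O(1)}$ trimmings. The cost is $O(N^{1+33\delta_L})$ and the failure probability is at most $N^{-8}$.

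*Proof:* We use induction on $|T|$. For $T=\{q\}$, take $E_T=U_q$. Otherwise, let $D_0$ be a constant valid for all proper subsets of $T$.

We maintain a set of rows, a $T$-space $E$ and a number $b$. They are such that every $v\in V_T$ with $\|v\|_{\Omega_{\rm in}}\le1$ satisfies, on the current rows,

$$v=z+\sum_{A\subsetneq T}v_A,\qquad z\in E,\quad v_A\in V_A,\quad\sum_A\|v_A\|\le b.\tag{12}$$

By (8), we can start with $E=\{0\}$ and $b=2L/\omega$. We describe a round that replaces $b$ by $b/2+r$, where $r=\lceil2^{3L+4}D_0^2\rceil$.

Apply the induction hypothesis to each $A\subsetneq T$ in turn. For each $B\subsetneq T$, add the resulting $B$-spaces and trim their sum. Let $F_B$ be the projector onto that sum, followed by restriction to the rows that survive all these trimmings. Then $H_B=F_BF_B'$ is $B$-flat with constant $N^{17\delta_{|B|}}$, its range lies in $V_B$, and

$$v=z+\sum_{B\subsetneq T}F_Bf_B,\qquad\sum_B\|f_B\|\le D_0b.$$

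For $A\subseteq T$ and $B\subsetneq T$, define

$$\Psi_A=\Big(I-2^{-L}\sum_{B\subseteq A,\ B\ne T}H_B\Big)^r,\qquad\Theta_B=\sum_{B\subseteq A\subseteq T}(-1)^{|T\setminus A|}\Psi_A.$$

Writing $v=(I-\Psi_T)v+\Psi_Tv$ gives the identity

$$v=\Psi_Tz+(I-\Psi_T)v-\sum_{B\subseteq A\subsetneq T}(-1)^{|T\setminus A|}\Psi_AF_Bf_B+\sum_B\Theta_BF_Bf_B.\tag{13}$$

*First term.* It lies in $\Psi_TE$, a $T$-space whose rank is at most that of $E$.

*Second term.* By the formula for a geometric sum, it equals $2^{-L}\sum_BH_By$ with $\|y\|\le r$. It is thus a sum of elements of the spaces $V_B$, of total norm at most $r$.

*Third term.* We have $\Psi_AF_Bf_B\in V_A$ and

$$\|\Psi_AF_B\|^2=\|\Psi_AH_B\Psi_A\|\le2^L\max_{0\le x\le1}x(1-x)^{2r}\le2^L/r.$$

By the choice of $r$, these terms have total norm at most $b/4$.

*Fourth term.* Expand each $\Psi_A$ in products $H_{B_1}\cdots H_{B_k}$ with $k\le r$. A product appears, always with the same coefficient, exactly when $A$ contains all the $B_i$. It therefore cancels in $\Theta_B$ unless $B\cup B_1\cup\dots\cup B_k=T$. In particular the empty product cancels. The absolute values of the surviving coefficients sum to at most $2^r$.

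Let $W=H_{B_1}\cdots H_{B_k}F_B$ come from a surviving product, and put $\tau=2^{-r}/(16D_0)$. By Lemma 4, $WW'$ is within $\tau^2$ of a $T$-flat operator with constant $N^{7\delta_{|T|}}$. That operator has squared Frobenius norm $O(N^{14\delta_{|T|}})$ on each $T$-cell. So, on each $T$-cell, $W$ has at most $\rho=O(N^{14\delta_{|T|}})$ singular values above $2\tau$.

On each $T$-cell, draw a standard Gaussian matrix $\Xi$ with $\rho$ columns, and let $P_W$ project onto the range of $(WW')^tW\Xi$. Theorems 9.1 and 9.2 of Halko, Martinsson, and Tropp (2011) give, on that cell,

$$\|(I-P_W)W\|\le\big(1+\|\Xi_2\Xi_1^{-1}\|^2\big)^{1/(4t+2)}s_{\rho+1}(W).$$

Here $s_{\rho+1}$ is the $(\rho+1)$st singular value, and $\Xi_1,\Xi_2$ are the coordinates of $\Xi$ along the first $\rho$ and the remaining right singular vectors. If the block has at most $\rho$ columns, the left side is zero almost surely.

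The matrices $\Xi_1,\Xi_2$ are standard Gaussian, so $\|\Xi_2\Xi_1^{-1}\|\le N^{O(1)}$ except with probability $N^{-10}$. A suitable $t=O(\log N)$ then gives $\|(I-P_W)W\|\le4\tau$.

The range of $P_W$ is a $T$-space contained in the range of $W$, and hence in $V_{B_1}$. So $(I-P_W)Wf_B\in V_{B_1}$. With their coefficients, these remainders have total norm at most $2^r\cdot4\tau D_0b=b/4$.

Replace $E$ by the sum of $\Psi_TE$ and the ranges of all the $P_W$. Then (13) has the form (12), with $b/2+r$ in place of $b$. The rank of $E$ has increased by $O(N^{14\delta_{|T|}})$.

After $O(\log N)$ rounds we have $b\le3r$, and therefore $\|z\|\le1+3r$. Take $E_T=E$, and apply the induction hypothesis once more to the $v_A$. Each resulting $E_B$ is a sum of boundedly many spaces of rank $O(N^{14\delta_{|B|}}\log N)$, as required.

The whole recursion has $(\log N)^{O(1)}$ rounds. Every space is stored through cellwise bases, with at most $N^{16\delta_L}$ vectors at each row. Orthonormalizing these bases and applying the operators above costs $O(N^{1+32\delta_L}\log N)$ per round. A union bound over all cells and rounds gives the failure probability. □

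### A.5 Proof of Lemma 1

Apply Lemma 2, and let $J=\lceil\log_2(4L\sqrt N/\omega)\rceil$. Starting from $\Omega_0=\Omega^0$, repeat $2J$ times: apply Lemma 5 with $T=\{1,\dots,L\}$, and trim all the resulting spaces. This gives $\Omega_0\supset\Omega_1\supset\dots\supset\Omega_{2J}$ and deletes at most $n/8$ rows in all.

Next delete every row for which one of its $L$ original cells contains fewer than $n/(8Lp)$ rows of $\Omega^0$. This deletes at most $n/8$ more rows. The remaining set $\tilde\Omega$ has at least $n/4\ge N^{-\gamma}|\Omega|$ rows.

The atoms are the cellwise orthonormal bases of the spaces produced in the $2J$ repetitions, restricted to $\tilde\Omega$. Property (i), the cost and the failure probability follow from Lemmas 2 and 5.

For (ii), we use the following step. Let $\bar S$ be a set given by Lemma 3, and let $v\in V$ be defined on $\Omega_t$. Split $v=\sum_Bf_B$ using the spaces of repetition $t+1$. Obtain $v^+\in V$ by setting each $f_B$ to zero on the absorbed $B$-cells.

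On $\Omega_{t+1}$, we have $v^+=v$ outside $\bar S$. The difference $v-v^+$ is a combination of basis vectors from absorbed cells, with coefficient norm at most $D\|v\|_{\Omega_t}$. By (11) and Lemma 3, the norm of $v^+$ on $\Omega_{t+1}\cap\bar S$ is at most $N^{-\delta_1/2}\sum_B\|f_B\|$. Hence

$$\|v^+\|_{\Omega_{t+1}}\le\|v\|_{\Omega_{t+1}\setminus\bar S}+\tfrac12\|v\|_{\Omega_t}.\tag{14}$$

Now let $g$ and $S$ be as in (ii), and enlarge $S\cap\Omega^0$ to $\bar S$ by Lemma 3. Take $v=\sum_qu_q\in V$ equal to $g$ outside $S$. Set $u_q$ to zero on the cells that do not meet $\Omega^0\setminus\bar S$. Then still $v=g$ on $\Omega^0\setminus\bar S$, and (8) gives $\|v\|_{\Omega_0}\le2L\sqrt N\|g\|/\omega$.

After $J$ steps (14), we obtain $v^*\in V$ with $v^*=g$ on $\Omega_J\setminus\bar S$ and $\|v^*\|_{\Omega_J}\le3\|g\|$. Put $\tilde g=g-v^*$. It vanishes outside $\bar S$ and has norm at most $4\|g\|$.

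On $\Omega_J$, the function $v^*$ vanishes outside $\bar S\cup\operatorname{supp}g$. Enlarge the part of this set in $\Omega^0$ by Lemma 3, obtaining $\bar S_2$ with at most $2N^{40\delta_L}M$ rows. Apply the remaining $J$ steps to $v^*$, using $\bar S_2$.

The first term in (14) now vanishes, so the norm is halved at each step. Thus, on $\tilde\Omega$,

$$v^*=\sum_k\theta_kz_k+e,\qquad\|\theta\|\le6D\|g\|,\qquad e\in V,\qquad\|e\|\le3\cdot2^{-J}\|g\|\le\omega\|g\|.$$

Only absorbed cells that meet $\tilde\Omega$ contribute atoms. Each of them contains at least $n/(8Lp)$ rows of $\bar S_2$. Therefore

$$\|\theta\|_0\le J\,2^LN^{15\delta_L}\,\frac{8Lp\,|\bar S_2|}{n}\le\frac{N^\gamma Mp}{|\Omega|}.\qquad\square$$

## B Proofs for CAMlet

Here $C$ denotes constants depending only on $L,a,c,\epsilon$. By (4), the Hessian of $\mathcal L$ lies between $aI$ and $I$. Its gradient at $u$ is $-r$, where $r=Y-h(u)$, and its minimum is zero. Hence

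$$\|r\|^2/2\le\mathcal L(u)\le\|r\|^2/(2a).\tag{15}$$

### B.1 Proof of Proposition 2

Rounding toward zero gives $\langle Z'r,w\rangle\ge\|w\|^2$. Since $\|Z\|\le1$,

$$\mathcal L(u+Zw)\le\mathcal L(u)-\|w\|^2/2.\tag{16}$$

By (15), it follows that $\|r\|$ and $\|w\|$ never exceed $\|Y\|/\sqrt a$, and that $\|u\|\le C\|Y\|$.

So $w/\Delta$ has at most $K$ nonzero entries, which are integers bounded by $\sqrt{N/a}/\eta$. They are placed among at most $NG$ nonzero columns. Given the random numbers, these integer vectors determine the successive dictionaries and the successive values of $u/\Delta$. This proves the count.

Now put $g=X\beta$, $M=\|\beta\|+\|Y\|$ and $\tau=N\eta M^2$. The vector $g-u$ is a combination of at most $\|\beta\|_0+1$ columns of the augmented matrix, with coefficient norm at most $CM$. By Theorem 1, there is a $\theta$ with

$$\|\theta\|_0\le K,\qquad\|\theta\|\le G(\|g-u\|+C\eta M),\qquad\|g-u-Z\theta\|\le C\eta M.$$

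The $K$ largest entries of $Z'r$ have norm at most $\|w\|+\eta\|Y\|$. Also $\|g-u\|\le C\sqrt NM$. Therefore

$$\langle r,g-u\rangle\le(\|w\|+\eta\|Y\|)\|\theta\|+C\eta M^2\le G\|w\|\|g-u\|+\tau.$$

By strong convexity,

$$\mathcal L(u)-\mathcal L(g)\le\langle r,g-u\rangle-\frac a2\|g-u\|^2\le\frac{G^2\|w\|^2}{2a}+\tau.$$

With (16), this shows that the quantity $E=\mathcal L(u)-\mathcal L(g)-\tau$ is replaced at each update by at most $(1-a/G^2)E$. Initially $E\le\|Y\|^2/(2a)$. After $\lceil G^3\rceil$ updates, $E\le e^{-aG}\|Y\|^2/(2a)\le\tau$. □

### B.2 Proof of Theorem 2

We may assume that $N$ is large. There are $O(G^3\log N)$ updates in all, each costing $O(NG)$. This gives the running time. It also shows that all calls to Theorem 1 succeed with probability at least $1-1/N$.

Let $\beta$ attain the minimum in (7), and put $k=\|\beta\|_0$ and $b=\|X\beta-f\|$. By (6) and Chebyshev's inequality, with probability at least $1-C/N$,

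$$aN\sigma^2/2\le\|\xi\|^2\le CN\sigma^2.$$

By (15), we then have $aN\sigma^2/4\le\mathcal L(f)\le CN\sigma^2$.

Next we use the counting argument of Blumer, Ehrenfeucht, Haussler, and Warmuth (1987). Condition on the random numbers of the algorithm. By Proposition 2, $\hat f_K-f$ lies in one of at most $\exp(CG^3K\log N)$ fixed subspaces of dimension at most two.

Truncate the errors at $10\sigma\log N$. With probability at least $1-2N^{-9}$ this changes none of them, and it shifts each mean by at most $\sigma N^{-4}$. Apply Hoeffding's inequality to orthonormal bases of these subspaces and to the direction of $X\beta-f$. With probability at least $1-C/N$, simultaneously for all $K$,

$$|\langle\xi,\hat f_K-f\rangle|\le\zeta_K\|\hat f_K-f\|,\qquad|\langle\xi,X\beta-f\rangle|\le\zeta_1b,$$

where $\zeta_K^2=C\sigma^2G^3K\log^3N$. We work on the intersection of these events.

The gradient of $\mathcal L$ at $f$ is $-\xi$. Strong convexity therefore gives

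$$\mathcal L(\hat f_K)\ge\mathcal L(f)+\frac a4\|\hat f_K-f\|^2-\frac{\zeta_K^2}{a}.$$

Put $\pi_K=G^4K/N\le1$. For large $N$ we have $\pi_K\mathcal L(f)\ge aG^4K\sigma^2/4\ge2\zeta_K^2/a$. Hence every candidate $K$ satisfies

$$(1+\pi_K)\mathcal L(\hat f_K)\ge\mathcal L(f)+\frac a4\|\hat f_K-f\|^2.\tag{17}$$

Let $K_0$ be the smallest power of two with $K_0\ge G(k+1)$. It is a candidate, because $k\le N/G^6$. The upper bound on the Hessian gives $\mathcal L(X\beta)\le\mathcal L(f)+b^2+\zeta_1^2$. Also, $\|Y\|\le b+\sqrt{LN}\|\beta\|+\|\xi\|$. Proposition 2 then yields

$$(1+\pi_{K_0})\mathcal L(\hat f_{K_0})\le\mathcal L(f)+C\big\{b^2+G^5\sigma^2(k+1)+N^{-c}\|\beta\|^2\big\}.\tag{18}$$

The selected $K$ minimizes (5), so (17) and (18) give (7). □
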